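# Worst-Case Properties of Fast-Learning Fuzzy ART on Analog Patterns of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Huang, Georgiopoulos, and Heileman proved that Fuzzy ART with fast learning commits at most $P$ nodes on a list of $P$ patterns, and that a committed node can end up unused. We determine how far these and related properties can be improved for complement-coded analog patterns of unlimited precision. The dimension $M$, the choice parameter $\alpha>0$, and the vigilance $\rho<1$ are fixed, and $P$ grows. If $M\ge2$ and $\rho>\alpha/(\alpha+M)$, the largest possible number of nodes is $P/(k+1)+O(1)$, where $k$ is the least integer with $\gamma+\dots+\gamma^k\ge1-\rho$ and $\gamma=M/(\alpha+2M)$. In all other cases it is asymptotic to $cP/\ln P$, with an explicit constant $c$. These rates are attained by lists on which all but two nodes end up unused. The worst-case number of list presentations is $\Theta(P)$ for $M=1$. For $M\ge2$ it is $\Theta(P^2)$ if $\rho>\alpha/(\alpha+M)$, and $\Theta(P^2/\ln P)$ otherwise.*

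**Keywords**—Neural network, Clustering, Adaptive resonance theory, Fuzzy ART, Category proliferation, Lower bounds.

## 1. INTRODUCTION

Fuzzy ART (Carpenter, Grossberg, & Rosen, 1991) clusters analog patterns by growing boxes around them. Its behavior for a general choice parameter $\alpha$ and vigilance $\rho$ was examined by Huang, Georgiopoulos, and Heileman (1995), whose paper we call HGH. They showed that with fast learning a list of $P$ patterns commits at most $P$ nodes (HGH Theorem 4.1), that a committed node may eventually code no pattern (HGH Proposition 4.2), and that no reset occurs if $\rho\le\alpha/(\alpha+M)$ (HGH Corollary 5.2). They also gave an explicit range of $\alpha$ in which every binary list is learned in one presentation (HGH Theorem 6.1), and noted that their argument gives no such range for analog lists.

Later work described the order of search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996) and the region of patterns that a node can code (Anagnostopoulos & Georgiopoulos, 2002). Short training times for analog lists are known in the limit $\alpha\to0$ (Carpenter et al., 1991) and for a variant in which $\alpha$ is taken very large (Georgiopoulos, Dagher, Heileman, & Bebis, 1999). We know of no matching upper and lower bounds for analog lists at a fixed $\alpha$. The survey of Brito da Silva, Elnabarawy, and Wunsch (2019), for instance, takes one node per pattern as the worst case.

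We obtain such bounds for every fixed $M\ge1$, $\alpha>0$, and $0\le\rho<1$. The results concern the number of templates (Section 3), unused nodes (Section 4), resets when $M\ge2$ (Section 5), and list presentations (Section 6). Two special vigilance values appear in HGH, namely $(\alpha+M)/(\alpha+2M)$ in Proposition 3.2 and $\alpha/(\alpha+M)$ in Corollary 5.2. For $M\ge2$ they turn out to be the first term and the limit of an infinite sequence of thresholds, at each of which the worst-case number of nodes jumps.

## 2. PRELIMINARIES—NOTATION

Throughout, we assume complement coding, fast learning, initial weights equal to 1, and an unlimited supply of uncommitted nodes. Ties go to the smallest index, so a committed node wins a tie with an uncommitted one. The parameters $M\ge1$, $\alpha>0$, and $0\le\rho<1$ are fixed, and all constants may depend on them.

A *list* is a finite sequence of patterns in $[0,1]^M$. It is presented repeatedly, and the presentations are *cyclic* if the order never changes. Upper bounds below allow any orders, and lower bounds use cyclic presentations.

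A template $(u,\mathbf 1-v)$ is identified with the *box* $B=[u,v]$, whose *size* is $|B|=\|v-u\|_1$. Distances are in the $\ell_1$ norm unless stated otherwise. Suppose that $B$ has size $d$ and is at distance $r$ from a pattern $x$. Coding $x$ replaces $B$ by the smallest box $B\oplus x$ containing both, which has size $d+r$. If $r>0$, we call this an *expansion*. The pattern $x_j$ that commits node $j$ is its *seed*, and its box $B_j$ starts as $\{x_j\}$.

The choice function equals $T=(M-d-r)/(\alpha+M-d)$. Nodes are therefore tried in increasing order of the *cost*

$$1-T=\frac{\alpha+r}{\alpha+M-d}.\tag{1}$$

Define

$$D=(1-\rho)M,\qquad H=\frac{M^2}{\alpha+M},\qquad S=\min\{D,H\},$$

$$\gamma=\frac{M}{\alpha+2M},\qquad q=1-\gamma>\frac12,\qquad \kappa(\ell)=\frac{\alpha}{\alpha+M-\ell}.$$

For $0\le\ell<M$, the function $\kappa$ is increasing with values in $(0,1)$. A box of size $\ell$ has cost at least $\kappa(\ell)$, with equality when it contains $x$. An uncommitted node has cost $q=\kappa(H)$. Rearranging (1) gives

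$$\text{cost}-\kappa(\ell)=\frac{r-\kappa(\ell)(\ell-d)}{\alpha+M-d}.\tag{2}$$

The vigilance criterion is $d+r\le D$. We call a committed node *eligible* for $x$ if it satisfies this criterion and has cost at most $q$. By (2), this means that $r$ is at most the *reach*

$$R(d)=\min\{q(H-d),\,D-d\}.$$

We call $S-d$ the *slack* of the box. For $d\le S$,

$$q(S-d)\le R(d)\le S-d.\tag{3}$$

Finally, let $d_0=0$ and $d_{i+1}=d_i+R(d_i)$, so that

$$d_i=\min\{D,\,H(1-\gamma^i)\}.\tag{4}$$

This description is not new. The boxes are due to Carpenter et al. (1991), comparisons of the type (2) were studied by Georgiopoulos et al. (1996), and eligibility combines the vigilance test with the commitment test of Anagnostopoulos and Georgiopoulos (2002). We collect the consequences that we need.

**LEMMA 2.1.**

*(a) A pattern is coded by the eligible node of least cost, and commits a new node if no node is eligible. Every box has size at most $S$.*

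*(b) If $x$ lies in a box of size $\ell$, then the first node tried is committed and is not reset. This node satisfies $r\le\kappa(\ell)(\ell-d)$, and its box has size at most $\ell$ after learning.*

*(c) A box that has been expanded $i$ times has size at most $d_i$.*

*Proof.* An uncommitted node is never reset, which together with (3) gives (a). In (b), the first node tried has cost at most $\kappa(\ell)\le q$ and is committed. By (2) it has $r\le\kappa(\ell)(\ell-d)$, so $d+r\le\ell\le D$. Part (c) holds because $d+R(d)$ is nondecreasing in $d$. ■

In particular, as HGH proved, all commitments and resets occur in the first presentation. Each pattern can expand each box at most once, so the weights eventually stabilize.

**LEMMA 2.2.** *At any moment, at most $\lceil M/t\rceil^M$ nodes have reach at least $t>0$.*

*Proof.* Reaches never increase. If $i<j$ are two such nodes, then node $i$ was ineligible for $x_j$, so $\|x_j-x_i\|_1>t$. Divide the unit cube into $\lceil M/t\rceil^M$ equal cubes. Each contains at most one of these seeds. ■

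## 3. NUMBER OF TEMPLATES

Let $N(P)$ be the largest number of nodes committed by a list of at most $P$ patterns. Put

$$\rho_0=1,\qquad \rho_k=1-\gamma-\dots-\gamma^k,\qquad \rho_\infty=\frac{\alpha}{\alpha+M}.$$

The sequence $\rho_k$ decreases to $\rho_\infty$. The condition $\rho\ge\rho_k$ is equivalent to $D\le H(1-\gamma^k)$, and $\rho>\rho_\infty$ is equivalent to $D<H$.

Theorem 3.1 determines $N(P)$ up to an additive constant when $M\ge2$ and $\rho>\rho_\infty$. Theorem 3.2 gives its asymptotic value in the remaining cases, and Corollary 3.1 identifies the best $\alpha$. We begin with a construction that is used again in Sections 4–6.

For $M\ge2$, the map $(x,y)\mapsto(x,\frac{y}{M-1},\dots,\frac{y}{M-1})$ embeds $[0,1]\times[0,M-1]$ in the unit cube, and it preserves box sizes and distances to boxes. We may therefore work in this rectangle. Put $w=S/M$ and $h=S-w$, and translate coordinates so that $[-w,0]\times[0,h]$ lies in its interior. Fix $0<\eta_0\le\frac12\min\{d_1,h\}$ such that $[-w-\eta_0,0]\times[0,h+\eta_0]$ also lies in it.

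Given $n$ and $0<\delta\le\eta_0/n$, choose $a_j,c_j\in[0,\delta/8]$ with $c_1\ge\dots\ge c_n$. If $S=H$, we also require $a_j>0$. Define

$$B_j=[-w-j\delta+a_j,\,-c_j]\times[2j\delta,\,h+j\delta],\qquad 1\le j\le n.\tag{5}$$

The slack of $B_j$ is $a_j+c_j\le\delta/4$. Let $B_j^+$ be $B_j$ with its right side moved to abscissa 0.

Consider the path that goes up the left side of $B_j$ and then right along its top. *Block $j$* consists of the points of this path at arc lengths $\min\{d_i,|B_j|\}$, for $i=0,1,\dots$, stopping when the end is reached. By (4), a block has at most $k+1$ points if $\rho\ge\rho_k$, and $O(1+\ln(S/a_j))$ points if $S=H$.

**LEMMA 3.1.** *Presenting blocks $1,\dots,n$ commits exactly $n$ nodes, with boxes $B_1,\dots,B_n$. For every $i$, each pattern of these blocks either lies in $B_i$ or is at distance at least $\delta/2$ from $B_i^+$.*

*Proof.* Let $x$ belong to block $j$. If $i<j$, then $x$ is at least $7\delta/8$ to the left of $B_i^+$, or at least $\delta$ above it. If $i>j$, the first point of block $j$ is at least $2\delta$ below $B_i^+$. Every other point of block $j$ has ordinate at least $\min\{d_1,h\}\ge2n\delta$, and therefore lies in $B_i$. This proves the second assertion.

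Suppose that $B_1,\dots,B_{j-1}$ have been formed. Their reaches are at most $\delta/4$, so they are ineligible throughout block $j$. The first point of the block thus commits node $j$. The path is monotone in both coordinates, so the size of the new box equals the arc length covered. Each step is within reach of this box, and the block forms $B_j$. ■

**THEOREM 3.1.** *In Fuzzy ART with fast learning, if $M\ge2$ and $\rho_k\le\rho<\rho_{k-1}$ for an integer $k\ge1$, then*

$$\left\lfloor\frac{P}{k+1}\right\rfloor\le N(P)\le\frac{P}{k+1}+O(1).$$

*Proof.* Here $d_{k-1}<d_k=D=S$. A node expanded fewer than $k$ times in the first presentation ends it with reach at least $R(d_{k-1})>0$. By Lemma 2.2 there are $O(1)$ such nodes. Every other node codes at least $k+1$ patterns in that presentation, which gives the upper bound. The lower bound follows from Lemma 3.1 with $a_j=c_j=0$. ■

**THEOREM 3.2.** *In Fuzzy ART with fast learning, suppose that $\rho\le\rho_\infty$, or that $M=1$ and $\rho<1$. Put*

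$$b=\frac1{1-\kappa(S)}=\begin{cases}2+\alpha/M,&\rho\le\rho_\infty,\\ 1+\alpha/\rho,&M=1,\ \rho>\rho_\infty.\end{cases}$$

*The shortest list that commits $n$ nodes has length $\dfrac{n\ln n}{M\ln b}+O(n)$. Consequently,*

$$N(P)=(M\ln b+o(1))\,\frac{P}{\ln P}.$$

*Proof.* Step 1 constructs a list of the stated length. Steps 2 and 3 prove that this length is necessary. In those steps, $E_j$ is the number of expansions of node $j$ in the first presentation, so that the list has at least $\sum_jE_j$ patterns.

*Step 1: construction.* Choose a point $o$ such that the cube $[o-(S/M)\mathbf 1,\,o]$ lies in the open unit cube. Fix a small constant $\eta>0$, and put

$$m=\lceil n^{1/M}\rceil,\qquad s=\frac{\eta}{3m},\qquad \ell=S-\frac{3s}2,\qquad e_i=\ell\left(1-(1-\kappa(\ell))^i\right).$$

Let $v_1,\dots,v_n$ be the first $n$ points of the grid $o+3s\{0,\dots,m-1\}^M$ in lexicographic order, and write $p_j(t)=v_j-(t/M)\mathbf 1$. For each $j$ in turn, present the points

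$$p_j\big(s+\min\{e_i,\,S-2s\}\big),\qquad i=0,1,\dots,$$

until $p_j(S-s)$ is reached, and then present $v_j$. We show by induction that these points form the box $[p_j(S-s),v_j]$, of size $S-s$.

For each $j'<j$, some coordinate of $v_j$ exceeds that of $v_{j'}$ by at least $3s$. Hence $p_j(s)$ and $v_j$ are at distance at least $2s$ from every earlier box, whose reach is at most $s$. In particular, $p_j(s)$ commits node $j$.

At each intermediate point, node $j$ has $d=e_i$ and $r\le e_{i+1}-e_i=\kappa(\ell)(\ell-d)$. It is eligible, and its cost is at most $\kappa(\ell)$. Every earlier node has cost at least $\kappa(S-s)>\kappa(\ell)$, so node $j$ codes the point. At $v_j$, node $j$ has $r=s<2qs\le R(S-2s)$ and is the only eligible node. This completes the induction.

The point $p_j(S-s)$ is reached once $\ell(1-\kappa(\ell))^i\le s/2$. We have $-\ln(1-\kappa(\ell))=\ln b-O(s)$ and $\ln(1/s)=(\ln n)/M+O(1)$. Each node therefore uses $(\ln n)/(M\ln b)+O(1)$ patterns.

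*Step 2: necessity when $\rho\le\rho_\infty$.* Here $S=H$ and $b=1/\gamma$. By Lemma 2.1(c), node $j$ ends the first presentation with reach at least $qHb^{-E_j}$. By Lemma 2.2 there is a constant $C$ such that, for every $E\ge0$, at most $Cb^{ME}$ nodes have $E_j\le E$. The $i$th smallest $E_j$ is thus at least $\ln(i/C)/(M\ln b)$. Summing over $i\le n$ gives the bound.

*Step 3: necessity when $M=1$ and $\rho>\rho_\infty$.* Here $S=D<H$. Fix $0<\delta<\min\{q(H-D),D/2\}$, and divide $[0,1]$ into $O(1)$ intervals of length at most $\delta$, called cells.

Suppose that nodes $i<j$ have seeds in the same cell. When $x_j$ arrives, its distance from $B_i$ is less than $q(H-|B_i|)$. Node $i$ can therefore be ineligible only through vigilance, and at that moment

$$|B_i\oplus x_j|>D,\qquad\text{so that}\qquad |B_i|>D-|x_j-x_i|>\delta.\tag{6}$$

Call a node *rising* if the next seed in its cell lies to the right of its own, and *falling* if that seed lies to the left. If $i$ is rising, (6) shows that when the next seed arrives, $B_i$ covers the part of the cell to the left of $x_i$. No seed lies in an existing box, so the seeds of the rising nodes of a cell increase.

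Let $i<j<j'$ be consecutive rising nodes of one cell. Consider the expansions of $B_j$ before $x_{j'}$ arrives. They are all caused by points $y<x_{j'}$, and those with $y\ge x_i$ add a total length of at most $x_{j'}-x_i$.

An expanding point $y<x_i$ must lie in $B_i$. Otherwise $B_j\oplus y$ would contain the interval $B_i\oplus x_j$ of (6), which is longer than $D$. By Lemma 2.1(b), such an expansion has $r\le\kappa(D)(D-d)$, so it multiplies the slack by at least $1/b$.

When $x_{j'}$ arrives, the slack of $B_j$ is consequently at least $Db^{-E_j}-(x_{j'}-x_i)$. By (6), applied to $j$ and $j'$, it is less than $x_{j'}-x_j$. Hence

$$Db^{-E_j}<2(x_{j'}-x_i).$$

The right-hand sides sum to at most $4\delta$ in each cell. Falling nodes are treated symmetrically, and only $O(1)$ nodes are left over. Thus $\sum_jb^{-E_j}=O(1)$. The inequality of arithmetic and geometric means now gives $\sum_jE_j\ge n\ln n/\ln b-O(n)$. ■

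**COROLLARY 3.1.** *Let $M\ge2$, $0<\rho<1$, and $\alpha^*=\rho M/(1-\rho)$. For each fixed $\alpha\ne\alpha^*$ and all sufficiently large $P$, the value of $N(P)$ is larger at $\alpha$ than at $\alpha^*$.*

*Proof.* For $\alpha<\alpha^*$, Theorem 3.1 gives linear growth. For $\alpha\ge\alpha^*$, Theorem 3.2 applies, and its constant $M\ln(2+\alpha/M)$ is strictly increasing in $\alpha$. ■

REMARKS. (1) HGH report that in practice the number of nodes grows with $\alpha$. For $M\ge2$, the worst-case rate moves in the opposite direction until $\alpha=\alpha^*$. This is exactly the value from which their Corollary 5.2 allows the orienting subsystem to be removed. (2) As an example, take $\alpha=M\ge2$. The leading term of $N(P)$ is $P/2$ for $\rho\in[2/3,1)$, $P/3$ for $\rho\in[5/9,2/3)$, and $P/4$ for $\rho\in[14/27,5/9)$. The thresholds accumulate at $1/2$, and for $\rho\le1/2$ the leading term is $(M\ln3)P/\ln P$.

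## 4. ACCESS PROPERTIES

Call a committed node *unused* if it codes no pattern of the list once learning is complete. The example in HGH Proposition 4.2 has one unused node out of three. Theorem 4.1 shows that the extremal rates of Section 3 can be reached with only two nodes in use.

**THEOREM 4.1.** *In Fuzzy ART with fast learning, for every $M\ge1$, $\alpha>0$, and $\rho<1$, there are lists of at most $P$ patterns that commit $(1-o(1))N(P)$ nodes, all but two of which are unused. Under the conditions of Theorem 3.1, these lists commit $N(P)-O(1)$ nodes.*

*Proof.* Take the list for $n$ nodes from Theorem 3.1, with $\delta=\eta/n$, or from Step 1 of Theorem 3.2. We append $O(1)$ patterns that make all $n$ nodes unused.

In both constructions there is a fixed path $\Gamma$ of length $S$ in the open unit cube, nondecreasing in every coordinate, such that every pattern is within $\ell_\infty$ distance $\eta$ of $\Gamma$. It consists of the left and top sides of $[-w,0]\times[0,h]$ in the first construction, and of the diagonal ending at $o$ in the second. Every box has slack at most $\eta$.

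Let $\Gamma$ run from $a$ to $a'$, and let $g$ be its point at arc length $2S/3$. Put

$$u=a-3\eta\mathbf 1,\qquad v=a'+3\eta\mathbf 1,\qquad Q_1=[u,\,g+\eta\mathbf 1],\qquad Q_2=[g-\eta\mathbf 1,\,v].$$

Choose the constant $\eta$ so small that $u$ and $v$ lie in the unit cube and $4M\eta\le S/12$. Then every pattern lies in $Q_1\cup Q_2$, every old box has size greater than $5S/6$, and

$$2S/3<|Q_1|\le3S/4,\qquad |Q_2|\le5S/12.$$

Append points that traverse the diagonal of $Q_1$ from $u$, and then the diagonal of $Q_2$ from $v$, in steps of length at most $\kappa(0)S/12$.

The point $u$ is at distance at least $2\eta$ from every old box, so it commits node $n+1$. By (2), this node is eligible and has cost at most $\kappa(5S/6)$ at each further point of the first diagonal. It beats every old node, and its box becomes $Q_1$.

The point $v$ is also out of reach of the old boxes. It is out of reach of $Q_1$ because $\|v-u\|_1>S$. It therefore commits node $n+2$. Along the second diagonal this node is eligible with cost at most $\kappa(S/2)$, so it beats all the others and its box becomes $Q_2$.

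Now every pattern lies in one of the two new boxes, and both have size at most $3S/4$. By Lemma 2.1(b), the node that codes the next pattern has size at most $3S/4$ after learning. It is thus one of the two new nodes, and the same situation persists. Both new nodes stay in use, because no box can contain both $u$ and $v$. ■

REMARKS. The number two cannot be lowered when more than one node is committed. If one node finally coded every pattern, its box would contain every other box. The containment would be strict, since templates are distinct (HGH Theorem 3.1), and the seed of a smaller box would then prefer that box.

## 5. RESET PROPERTIES

Let $X(P)$ be the largest total number of resets on a list of at most $P$ patterns. HGH Corollary 5.2 states that $X(P)=0$ for $\rho\le\rho_\infty$. For $M\ge2$, Proposition 5.1 shows that every larger $\rho<1$ allows quadratically many resets, and it gives the exact coefficient.

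**PROPOSITION 5.1.** *In Fuzzy ART with fast learning, if $M\ge2$ and $\rho_k\le\rho<\rho_{k-1}$, then*

$$X(P)=\frac{P^2}{2(k+1)}+O(P).$$

*Proof.* Resets occur only in the first presentation, where the $t$th pattern causes at most $N(t-1)$ of them. Theorem 3.1 then gives the upper bound.

For the lower bound, use Lemma 3.1 with $a_j=c_j=0$ and $n=\lfloor P/(k+1)\rfloor$. Each block has exactly $k+1$ points. For a point of block $j$, every earlier box has size $D$ and distance in $(0,2n\delta]$. Its node fails the vigilance criterion and has cost $\kappa(D)+O(n\delta)$.

The node that codes the point is either uncommitted, or has $d=d_i$ and $r=R(d_i)$ for some $i<k$. Since $q>\kappa(D)$, equations (2) and (3) show that its cost exceeds $\kappa(D)$ by at least a positive constant. If $n\delta$ is small enough, all $j-1$ earlier nodes are therefore tried first and reset. This gives $(k+1)n(n-1)/2$ resets. ■

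## 6. NUMBER OF LIST PRESENTATIONS

Let $L(P)$ be the largest number of presentations needed to stabilize the weights on a list of at most $P$ patterns. If a presentation changes no weight, then neither does any later one. Each pattern expands each box at most once, so

$$L(P)\le1+P\,N(P).\tag{7}$$

Theorem 6.1 shows that this bound has the correct order whenever $M\ge2$. The construction uses one group of patterns that expands the boxes one after another, at a rate of about one expansion per presentation. Theorem 6.2 shows that the order is only linear when $M=1$.

**THEOREM 6.1.** *In Fuzzy ART with fast learning, $M\ge2$, $\alpha>0$, and $\rho<1$,*

$$L(P)=\begin{cases}\Theta(P^2),&\rho>\rho_\infty,\\ \Theta(P^2/\ln P),&\rho\le\rho_\infty.\end{cases}$$

*The lower bounds hold for cyclic presentations.*

*Proof.* The upper bounds follow from (7) and Section 3. We prove the lower bounds in four steps.

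*Step 1: the list.* Let $n\ge2$ be so large that $(1-\kappa(0))^{-(n-1)}\ge n+1$, and let $m\ge2n$. Put $\delta=\eta_0/n$, $\ell=S-\delta/16$, and $\lambda=\kappa(\ell)$. For $0<\Delta\le\delta/(32n)$, define

$$g_i=\Delta(1-\lambda)^i,\qquad \varepsilon=\frac{g_{m-1}+g_m}2,\qquad \tau=\frac{g_{m-1}-g_m}2.$$

Then $0<\tau<\varepsilon<\Delta$, and

$$g_m=\varepsilon-\tau,\qquad g_{m-1}=\varepsilon+\tau,\qquad g_n\ge(n+1)g_{m-1}\ge n\varepsilon+\tau.\tag{8}$$

Apply Lemma 3.1 with $a_j=\delta/16-j\varepsilon$, with $c_j=g_j$ for $j<n$, and with $c_n=g_m$. Note that $a_j\ge\delta/32$. After the blocks, append the *probes* $p_t=(-g_t,h)$ in the order $p_m,p_{m-1},\dots,p_1$.

The ordinate $h$ lies in the vertical range of every box, and box $n$ contains all the probes. When the right side of box $j$ is at $-g_i$, its size is $\ell+j\varepsilon-g_i$.

*Step 2: comparison of costs.* Define the *score* of a box for a pattern as $\psi=r/\lambda+d-\ell$. By (2), its cost is $\lambda+\lambda\psi/(\alpha+M-d)$. Since $g_i-g_{i+1}=\lambda g_i$, box $j$ with right side at $-g_i$ has the following score for $p_t$:

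$$\psi=j\varepsilon-g_i\ \ (t\le i),\qquad \psi=j\varepsilon\ \ (t=i+1),\qquad \psi\ge j\varepsilon+g_{i+1}\ \ (t\ge i+2).\tag{9}$$

All these boxes have sizes within $n\Delta$ of $\ell$, and $\tau/\varepsilon$ does not depend on $\Delta$. Choose $\Delta$ so small that the ratio of any two denominators $\alpha+M-d$ is less than $1+\tau/(n\varepsilon)$. Then, for $0<\theta\le n\varepsilon$, a box with score at most $\theta$ has lower cost than a box with score at least $\theta+\tau$.

*Step 3: the dynamics.* For $1\le j<n$ and $j\le i\le m$, *state $(j,i)$* is the following configuration. Box $j$ has its right side at $-g_i$, each later box has it at $-g_m$, and each earlier box $j'$ still has it at $-g_{j'}$. The blocks produce state $(n-1,n-1)$. For $j\ge2$, state $(j,m)$ is the same as state $(j-1,j-1)$.

We claim that in state $(j,i)$ with $i<m$, the only pattern that changes a weight is $p_{i+1}$, and that it produces state $(j,i+1)$.

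A block pattern lies in its own box. By Lemma 3.1, every other box either contains it or is ineligible for it, so it changes nothing.

A probe $p_t$ lies in box $n$, so by Lemma 2.1(b) it is coded by the box of least cost. By (8) and (9), a box that does not contain $p_t$ falls under one of four cases.

*Case 1: box $j'<j$ and $t\ge j'+2$.* Its score is at least $g_n\ge n\varepsilon+\tau$. It loses to box $n$, whose score is at most $n\varepsilon$.

*Case 2: box $j'<j$ and $t=j'+1$.* Its score is $j'\varepsilon$. Box $j'+1$ contains $p_t$ and has score at most $(j'+1)\varepsilon-g_{m-1}=j'\varepsilon-\tau$, so box $j'$ loses.

*Case 3: box $j$ and $t\ge i+2$.* Its score is at least $j\varepsilon+g_{m-1}\ge j\varepsilon+2\tau$. It loses to box $j+1$, whose score is $j\varepsilon+\tau$.

*Case 4: box $j$ and $t=i+1$.* Its score is $j\varepsilon$. Every later box has score at least $j\varepsilon+\tau$, and every earlier box falls under Case 1. Hence box $j$ wins.

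This proves the claim.

*Step 4: counting.* Boxes $n-1,\dots,1$ are expanded in turn, box $j$ by $p_{j+1},\dots,p_m$ in that order. The probes are listed in the opposite order, so successive expansions of one box occur in different presentations. At least $(n-1)(m-n)$ presentations are therefore needed.

The blocks contain $O(n)$ patterns if $\rho>\rho_\infty$, and $O(n\ln n)$ patterns otherwise. Take $m=\lfloor P/2\rfloor$, and take $n=\lfloor cP\rfloor$ or $n=\lfloor cP/\ln P\rfloor$ respectively, with a small constant $c>0$. ■

For $M=1$, the following lemma limits the number of boxes that one pattern can expand.

**LEMMA 6.1.** *For $M=1$ there is a constant $C$ such that, at the end of the first presentation, every interval of length $S$ contains the boxes of at most $C$ nodes.*

*Proof.* Translate coordinates so that the interval is $[0,S]$, and call the nodes in question *local*. Their boxes lie in $[0,S]$ throughout the first presentation.

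Suppose first that $D<H$. A local node satisfies the vigilance criterion for every later local seed. Local seeds are therefore more than $q(H-D)$ apart, and the lemma follows.

Now let $S=H$, so that $R(d)=q(H-d)$. Fix $0<\delta<H/2$ with

$$\frac{\alpha+\delta}{\alpha+1-\delta}<\kappa(H-\delta).\tag{10}$$

By Lemma 2.2, only $O(1)$ local nodes are committed while every local box has slack at least $\delta$. Suppose that a local box $Z=[z_1,z_2]$ is created when a local box $Y=[y_1,y_2]$ has slack $\sigma<\delta$. It suffices to show that no local node is committed afterwards.

By symmetry, assume that the seed of $Z$ is to the right of $Y$. It is out of reach of $Y$, so initially

$$z_1-y_1>q\sigma,\qquad z_2-y_2>q\sigma.\tag{11}$$

Initially we also have $y_1+(H-z_2)=\sigma-(z_2-y_2)<(1-q)\sigma<q\sigma$. Since boxes only grow, the inequalities

$$y_1<q\sigma,\qquad H-z_2<q\sigma\tag{12}$$

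persist. Moreover, if $y_2<x<z_1$, then $|Z\oplus x|<\delta$. By (10), $Z$ is eligible for such a point and has lower cost than $Y$.

We next show that (11) persists. It could be violated only by an expansion of $Y$ to the right or of $Z$ to the left.

Suppose that $x$ expands $Y$ to the right. We have just excluded $x<z_1$. If $x>z_2$, then both the distance $r$ and the new size $t=d+r$ are smaller for $Z$ than for $Y$. The choice function $(1-t)/(\alpha+1-t+r)$ decreases in both variables, so $Z$ would be eligible and preferred. Thus $x\in Z$. Lemma 2.1(b) gives $x-y_1\le z_2-z_1$, and hence $z_2-x\ge z_1-y_1>q\sigma$.

Suppose that $x$ expands $Z$ to the left. Symmetrically, $x<y_1$ is impossible, and $x\in Y$ gives $x-y_1\ge z_2-y_2>q\sigma$. If $x>y_2$, then $x-y_1>H-\delta>q\sigma$. Thus (11) persists.

By (11) and (12), the slack of $Y$ exceeds $y_1+q\sigma>2y_1$. Its reach therefore exceeds $y_1$, and $Y$ is eligible for every point of $[0,y_2]$. Likewise, $Z$ is eligible for every point of $[z_1,H]$. It is also eligible in any gap between the two boxes. No point of $[0,H]$ can now commit a node. ■

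**THEOREM 6.2.** *In Fuzzy ART with fast learning, $M=1$, $\alpha>0$, and $\rho<1$, we have $P-O(1)\le L(P)\le O(P)$. The lower bound holds for cyclic presentations and only two committed nodes.*

*Proof.* If $x$ expands a box after the first presentation, then at the end of that presentation the box lay in $[x-S,x]$ or in $[x,x+S]$. Lemma 6.1 therefore gives $L(P)\le1+2CP$.

For the lower bound, fix $s>0$ with $S+s\le1$ and $\kappa(0)(S-s)\ge4s$. Put $\ell=S-s$ and $\lambda=\kappa(\ell)$. Begin the list with the $O(1)$ distinct points $\min\{d_i,\ell\}$, which form $B_1=[0,\ell]$. Next present $y_0=S+s$, which is out of reach of $B_1$ and commits node 2.

Choose $\mu\in(\lambda/2,\lambda)$ with $(1-\mu)^m<(1-\lambda)^{m-1}$. Append $y_m,\dots,y_1$, where

$$y_i=y_0-\ell+\ell(1-\mu)^i.$$

These $m$ points lie in $B_1$, so $B_1$ never changes again and no further node is committed.

Let $G=\ell-|B_2|$. If $B_2$ contains $y_i$ but not $y_{i+1}$, then $0<G\le\ell(1-\mu)^i$. The distance from $y_{i+1}$ to $B_2$ is then $G-\ell(1-\mu)^{i+1}\le\mu G<\lambda G$. By (2), node 2 would code $y_{i+1}$, so learning is not complete. At completion we thus have $G\le\ell(1-\mu)^m<\ell(1-\lambda)^{m-1}$.

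By Lemma 2.1(b), each expansion multiplies $G$ by at least $1-\lambda$, so at least $m$ expansions occur. Only $O(1)$ are caused by the initial points. The points $y_m,\dots,y_1$ cause at most one per presentation, because a box that has absorbed $y_i$ also contains $y_{i-1},\dots,y_1$. Taking $m=P-O(1)$ completes the proof. ■

REMARKS. (1) The difficulty that HGH point out after their Theorem 6.1 cannot be removed. For $\rho<1$, no positive $\alpha$ that depends only on $M$ and $\rho$ guarantees a bounded number of presentations for analog lists. This is consistent with the results for limiting values of $\alpha$, since our lists are chosen after $\alpha$.

(2) For ART1, Georgiopoulos, Heileman, and Huang (1992) showed that $P$ cyclic presentations may fail to suffice for $P$ patterns when a network parameter is large. By Theorem 6.1, analog Fuzzy ART with $M\ge2$ and $\rho<1$ exceeds $P$ presentations by an unbounded factor for every $\alpha>0$.

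## 7. SUMMARY

Table 1 collects the worst-case behavior of fast-learning Fuzzy ART on analog lists, for fixed $M$, $\alpha>0$, and $\rho<1$. In every row, the stated growth in the number of nodes can be reached with only two nodes in use. The zero entries are due to HGH.

**TABLE 1. Worst Case over Lists of at Most $P$ Patterns**

| $M$ | Range of $\rho$ | Nodes | Resets | List presentations |
|---|---|---|---|---|
| $\ge2$ | $[\rho_k,\rho_{k-1})$ | $\frac{P}{k+1}+O(1)$ | $\frac{P^2}{2(k+1)}+O(P)$ | $\Theta(P^2)$ |
| $\ge2$ | $[0,\rho_\infty]$ | $\sim M\ln(2+\frac\alpha M)\frac{P}{\ln P}$ | $0$ | $\Theta(P^2/\ln P)$ |
| $1$ | $(\rho_\infty,1)$ | $\sim\ln(1+\frac\alpha\rho)\frac{P}{\ln P}$ | not determined | $\Theta(P)$ |
| $1$ | $[0,\rho_\infty]$ | $\sim\ln(2+\alpha)\frac{P}{\ln P}$ | $0$ | $\Theta(P)$ |

The constants in the error terms can grow rapidly with $M$, so the results describe lists that are long relative to the dimension. The lower bounds of Section 6 use patterns whose spacing is exponentially small in $P$, and they make no claim about random data or data of bounded precision. The leading constants for the number of list presentations remain open.
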